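# Direction-based multivariate medians and the convexity of their data depth

Claude

*Autonomous unpublished manuscript*

**Vardi and Zhang associated a depth function with each multivariate median, through the extra mass that a point needs to become the median. This paper determines when that depth has convex regions for every distribution in $\mathbb R^d$, $d\ge2$. The medians considered may be set-valued or empty. They are assumed to be translation and scale equivariant, to be closed under weak limits, to persist when data are pulled toward them, to obey the majority rule, and to break ties in favor of added mass. Within this class, convexity has three consequences: (*i*) at distributions with a positive continuous density, the median and its depth are determined by one fixed quota for the halfspaces in each direction; (*ii*) a median that always exists is the marginal median in a fixed, possibly oblique, coordinate system; and (*iii*) a rotation equivariant median generates the Tukey depth, doubled and capped at one. Hence no median in the class always exists, is rotation equivariant, and has convex depth regions.**

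## 1. Introduction

Vardi and Zhang (1) defined the depth of a point $y$ in a distribution $F$ as one minus the smallest mass that, added at $y$, makes $y$ the median. They worked out three multivariate examples, and each has a defect.

- The marginal median always exists and has convex depth regions, but it depends on the coordinate axes.
- The median in all directions is equivariant and generates the Tukey (2) depth, whose regions are convex, but it need not exist.
- The $L_1$-median always exists and is rotation equivariant, but its depth regions need not be convex, or even star-shaped (3).

Convexity is among the properties most often asked of a depth (4, 5). It is therefore natural to look for a fourth median that has none of these defects.

We show that the search fails throughout a class of medians containing the three examples and the minimum-distance median of every norm. In fact, the first two examples are the only ones of their kind. In this class, the marginal medians are the only medians that always exist and have convex depth regions, and the median in all directions is the only rotation equivariant median with convex depth regions. Both characterizations follow from a representation theorem that derives halfspace counting from convexity. The hypotheses mention neither halfspaces nor projections, and no smoothness is assumed.

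Infima of univariate depths over projections have convex regions and were studied by Dyckerhoff (6). Our representation is a converse for depths generated by medians. The closest rigidity results known to us concern strategy-proof location rules. Kim and Roush (7) and Peters, van der Stel, and Storcken (8) showed that continuous anonymous rules of this kind in the plane are marginal medians with fixed phantom points. Jia (9) obtained marginal order statistics in higher dimensions, under translation equivariance and bounded individual influence. Those results treat a fixed number of data points, and require the outcome to be the attainable point nearest to each of them. We consider all distributions, and ask only that the attainable sets be convex. Brady and Chambers (10) used the pulling property M3 below to characterize the $L_1$-median of three points.

Section 2 describes the class of medians. The representation is stated in Section 3 and the characterizations in Section 4. Section 5 contains the proofs, and Section 6 discusses the hypotheses.

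## 2. Direction-Based Medians

Let $d\ge2$. Suppose that $\theta$ assigns a set $\theta(F)\subset\mathbb R^d$, possibly empty, to every Borel probability distribution $F$ on $\mathbb R^d$. We write $\theta(X)$ when $X$ has law $F$. For a nonzero finite measure $\mu$ with total mass $|\mu|$, put $\theta(\mu)=\theta(\mu/|\mu|)$. We call $\theta$ a *direction-based median* if it satisfies the following conditions.

- **M1.** $\theta(aX+b)=a\theta(X)+b$ for $a>0$ and $b\in\mathbb R^d$.
- **M2.** If $F_k\to F$ weakly, $y_k\in\theta(F_k)$, and $y_k\to y$, then $y\in\theta(F)$.
- **M3.** If $y\in\theta(X)$, then $y\in\theta(y+T(X-y))$ for every random variable $T\in[0,1]$, which may depend on $X$.
- **M4.** If $F(\{y\})\ge1/2$, then $y\in\theta(F)$.
- **M5.** If $y\in\theta(F)$ and $w>0$, then $\theta(F+w\delta_y)=\{y\}$.

Condition M3 says that a median remains a median when data move straight toward it. Condition M4 is the majority condition of ref. 1. Condition M5, a form of May's (11) positive responsiveness, allows ties such as the median interval on the line, but lets any added mass break them.

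The depth generated by $\theta$ is

$$D_F(y)=1-\inf\{w\ge0:\ y\in\theta(F+w\delta_y)\}. \qquad [2.1]$$

By M3, the region $\{D_F\ge1-w\}$ is also the set of all points that can be made a median by adding mass $w$ anywhere.

Let $\mathbb S$ be the unit sphere, and let $H_u=\{v\in\mathbb S:u\cdot v<0\}$ for $u\in\mathbb S$. The *direction measure* $\pi_y\mu$ is the image of $\mu$, restricted to $\mathbb R^d\setminus\{y\}$, under $x\mapsto(x-y)/\|x-y\|$. For a finite measure $\sigma\ne0$ on $\mathbb S$, define

$$G(\sigma)=|\sigma|+\inf\{\eta\ge0:\ 0\in\theta(\sigma+\eta\delta_0)\}, \qquad [2.2]$$

and let $G(0)=0$. The following formula explains the name of the class.

**Properties of $G$.** Under M1–M4,

$$y\in\theta(\mu)\ \text{ iff }\ G(\pi_y\mu)\le|\mu|,\qquad D_F(y)=1-\{G(\pi_yF)-1\}^+. \qquad [2.3]$$

The function $G$ is weakly lower semicontinuous, and

$$|\sigma|\le G(\sigma)\le2|\sigma|,\qquad G(t\sigma)=tG(\sigma)\ \ (t>0),\qquad G(\sigma')\le G(\sigma)\ \text{ if }\sigma'\le\sigma. \qquad [2.4]$$

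If M5 also holds, then $G(\delta_v)=2$ for all $v\in\mathbb S$.

The next three examples satisfy M1–M5.

**Example 1. The Median of a Norm.** For any norm $N$, let $\theta(F)$ be the set of minimizers of $\int\{N(x-y)-N(x)\}\,dF(x)$. This set is never empty, and M3 follows from the triangle inequality. The Euclidean norm gives the $L_1$-median, for which ref. 1 shows that $G(\sigma)=|\sigma|+\|\int v\,d\sigma(v)\|$.

**Example 2. Marginal Medians.** Fix a basis $u_1,\dots,u_d$ of unit vectors, not necessarily orthogonal. Let $\theta^{(M)}(X)$ be the set of $y$ such that $u_j\cdot y$ is a median of $u_j\cdot X$ for every $j$.

**Example 3. The Median in All Directions.** Let $\theta^{(T)}(X)$ be the set of $y$ such that $u\cdot y$ is a median of $u\cdot X$ for every $u\in\mathbb S$. It is empty for three noncollinear points of equal mass.

## 3. Convex Depth

We say that $\theta$ has *convex depth* if

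$$\{y:\ D_F(y)\ge\alpha\}\ \text{ is convex for every } F \text{ and }\alpha. \qquad [3.1]$$

The $L_1$-median does not. For two points of equal mass, its depth is positive off the line through them and zero on the two outer half-lines.

A function $\tau:\mathbb S\to[0,1/2]$ defines the *quota rule*

$$\theta_\tau(F)=\big\{y:\ F\{x:u\cdot x\ge u\cdot y\}\ge\tau(u)\ \text{ for all }u\in\mathbb S\big\}. \qquad [3.2]$$

This rule satisfies M1–M4 and generates the depth

$$D^\tau_F(y)=\min\Big\{1,\ 2-\sup_{u\in\mathbb S}\frac{F\{x:u\cdot x<u\cdot y\}}{1-\tau(u)}\Big\}. \qquad [3.3]$$

Its regions are intersections of halfspaces, so it has convex depth. Example 3 corresponds to $\tau\equiv1/2$. Example 2 corresponds to $\tau=1/2$ on $\{\pm u_1,\dots,\pm u_d\}$ and $\tau=0$ elsewhere.

**Representation Theorem.** *Suppose that $\theta$ satisfies M1–M4 and has convex depth. Then there is one function $\tau:\mathbb S\to[0,1/2]$ such that, for every $F$ with a positive continuous density,*

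$$\theta(F)=\theta_\tau(F)\quad\text{and}\quad D_F=D_F^\tau. \qquad [3.4]$$

## 4. The Marginal Median and the Tukey Depth

The conclusions of the next two theorems hold for all distributions, including data clouds.

**Characterization of Marginal Medians.** *A direction-based median is nonempty for every $F$ and has convex depth if and only if, for some fixed basis,*

$$\theta(F)=\theta^{(M)}(F)\quad\text{for all }F. \qquad [4.1]$$

**Characterization of the Tukey Depth.** *A direction-based median is equivariant under rotations and has convex depth if and only if $\theta=\theta^{(T)}$. In that case*

$$D_F(y)=\min\Big\{1,\ 2\inf_{u\in\mathbb S}F\{x:u\cdot x\ge u\cdot y\}\Big\}\quad\text{for all }F\text{ and }y. \qquad [4.2]$$

Since $\theta^{(T)}$ can be empty, existence, rotation equivariance, and convex depth are incompatible for direction-based medians. Examples 1–3 show that any two of them can be had.

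Changing the norm in Example 1 repairs convexity in only one way. Suppose that the median of $N$ has convex depth. By **4.1**, applied to $(\delta_0+\delta_x)/2$, the set $\{y:N(y)+N(x-y)=N(x)\}$ is the coordinate box with opposite corners $0$ and $x$. Splitting off one coordinate at a time gives $N(x)=\sum_jk_j|u_j\cdot x|$ with constants $k_j>0$. Conversely, the median of such a norm is $\theta^{(M)}$. Thus the median of a norm has convex depth exactly when the norm is $\ell_1$ in some basis.

## 5. Proofs of 2.3, 2.4, 3.4, 4.1, and 4.2

We first verify the properties of $G$. By M1 we may take $y=0$. If $X$ and $X'$ have the same direction measure, couple them so that they are both zero or point in the same direction. Let $X_k$ have that direction and length $\min\{k\|X\|,\|X'\|\}$. If $0\in\theta(X)$, then $0\in\theta(X_k)$ by M1 and M3, and so $0\in\theta(X')$ by M2. Thus, whether $0\in\theta(\mu)$ depends only on $\sigma=\pi_0\mu$ and $\eta=\mu(\{0\})$.

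For $\sigma\neq0$, the set of admissible $\eta$ contains $|\sigma|$ by M4, is closed by M2, and is a half-line by M3. This proves **2.3** and the bounds in **2.4**. Homogeneity is immediate, monotonicity follows by pulling $\sigma-\sigma'$ to the origin, and lower semicontinuity follows from M2. Under M4 and M5, the only median of $\delta_v+\eta\delta_0$ with $\eta<1$ is $v$, so $G(\delta_v)=2$.

From now on assume M1–M4 and convex depth. By **2.3**, convex depth means that

$$y\mapsto\max\{G(\pi_y\mu),|\mu|\}\ \text{ is quasi-convex for every finite measure }\mu. \qquad [5.1]$$

Identify measures on $\mathbb S$ with their densities relative to the uniform distribution, and let $\mathcal P\subset C(\mathbb S)$ be the open cone of strictly positive continuous densities. Everything will follow from the identity

$$G(\sigma)=\max\Big\{|\sigma|,\ \sup_u c(u)\sigma(H_u)\Big\},\quad\sigma\in\mathcal P,\qquad\text{where }\ c(u)=\inf_{\nu\in\mathcal P}\frac{G(\nu)}{\nu(H_u)}. \qquad [5.2]$$

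By **2.4**, $1\le c(u)\le2$. We derive the three theorems from **5.2** and then prove it.

**Proof of 3.4.** A positive lower semicontinuous density on $\mathbb S$ is an increasing limit of members of $\mathcal P$. By the monotonicity and lower semicontinuity of $G$, **5.2** extends to such densities. Suppose that $F$ has a lower semicontinuous density $f$ that is positive near $y$. The density of $\pi_yF$ is proportional to $\int_0^\infty f(y+sv)s^{d-1}ds$, which is positive and lower semicontinuous in $v$. Hence **5.2** holds for $\pi_yF$. Now **2.3** gives **3.4** with $\tau=1-1/c$. ∎

**Proof of 4.1.** Sufficiency was noted in Sections 2 and 3. For necessity, put $U_\epsilon=\{u:\tau(u)>1/2-\epsilon\}$ and $U=U_{1/6}$.

Fix $v\in\mathbb S$, and let $\sigma_k$ be the direction measure at $0$ of the normal law with mean $v$ and covariance $k^{-2}I$. Then $\liminf G(\sigma_k)\ge G(\delta_v)=2$. By **5.2**, there are $u_k$ with $c(u_k)\to2$ and $\sigma_k(H_{u_k})\to1$, so $u_k\cdot v<0$ for large $k$. Since $v$ is arbitrary, every $U_\epsilon$ positively spans $\mathbb R^d$.

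Next we use a familiar obstruction to quota rules (cf. ref. 12). Suppose that $u_0,\dots,u_k\in U$, with $k\ge2$, have a vanishing combination with positive coefficients, and that any $k$ of them are linearly independent. Choose $x_i$ with $u_j\cdot x_i=-1$ for all $j\ne i$. Let $F$ be the equal mixture of normal laws centered at the $x_i$, with small variance. Since $\tau(u_j)>1/3\ge1/(k+1)$, we have $F\{x:u_j\cdot x\ge-1/2\}<\tau(u_j)$. By **3.4**, a median $y$ of $F$ satisfies $u_j\cdot y<-1/2$ for every $j$, which is impossible. So $U$ contains no such family.

For $u\in U$, write $-u$ as a positive combination of linearly independent members of $U$. By the preceding paragraph there is only one term, so $U=-U$. Choose a basis $u_1,\dots,u_d$ in $U$. A member of $U$ with two or more nonzero coordinates would, after changes of sign, give a forbidden family. Hence $U=\{\pm u_1,\dots,\pm u_d\}$. No proper subset of $U$ spans positively, so $U_\epsilon=U$ for $\epsilon\le1/6$, and $\tau=1/2$ on $U$.

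If $F$ has a positive continuous density, then $\theta(F)$ is a nonempty subset of the singleton $\theta^{(M)}(F)$, so the two are equal. Now let $F$ be arbitrary and $y\in\theta^{(M)}(F)$. The measure $F+w\delta_y$ has the unique marginal median $y$. The marginal medians of its convolutions with normal laws of vanishing variance therefore tend to $y$. Applying M2, and then letting $w\to0$, gives $y\in\theta(F)$.

Conversely, let $y\in\theta(F)$. By M5 and the inclusion just proved,

$$\emptyset\ne\theta^{(M)}(F+w\delta_y)\subset\theta(F+w\delta_y)=\{y\}.$$

Letting $w\to0$ gives $y\in\theta^{(M)}(F)$. ∎

**Proof of 4.2.** Again only necessity needs proof. Rotation equivariance makes $c$ constant. Approximating $\delta_v$ from $\mathcal P$ and using $G(\delta_v)=2$ shows that $c=2$.

Given any $\sigma$, average it over random rotations near the identity that have a continuous density on $SO(d)$, and add a small uniform mass. The result lies in $\mathcal P$, and the averaging does not increase $\sup_u\sigma(H_u)$. Lower semicontinuity gives

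$$G(\sigma)\le\max\{|\sigma|,\ 2\sup_u\sigma(H_u)\}. \qquad [5.3]$$

In particular, $D_F>0$ in the interior of the convex hull of the support of $F$.

By **2.4**, equality in **5.3** will follow if $G(\sigma)=2$ for every probability measure $\sigma$ with compact support in some $H_u$. Let $V$ be the linear span of that support. If $V$ is a line, $\sigma$ is a point mass and we are done. Otherwise, the rule $F\mapsto\theta(F)\cap V$ on distributions in $V$ inherits all the hypotheses, so we may assume that $V=\mathbb R^d$. Suppose that $G(\sigma)<2$.

We first smooth $\sigma$. Choose a basis $e_1,\dots,e_d$ in the interior of the convex cone generated by its support. Take independent variables $X_0,S_1,\dots,S_d$, where $X_0$ has law $\sigma$ and each $S_j$ has a continuous density that is positive exactly on $(0,\epsilon)$. Put $X_j=X_{j-1}-S_je_j$. For small $\epsilon$, all the $X_j$ have compact support in $\{x:u\cdot x<0\}$.

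If $0$ has positive depth for $X_{j-1}$, it also has positive depth for $X_{j-1}/S_j$, by **2.3**. The support of $X_{j-1}/S_j$ contains $sv$ for all $v\in\operatorname{supp}\sigma$ and $s\ge1/\epsilon$. So a large multiple of $e_j$ lies in the interior of its convex hull and has positive depth. By convexity, so does $e_j$. Since $X_{j-1}/S_j-e_j=X_j/S_j$, the origin has positive depth for $X_j$. By induction, the direction measure $\phi$ of $X_d$ satisfies $G(\phi)<2$. It has a continuous density supported in $H_u$.

Let $F$ have density proportional to $\phi(x/\|x\|)e^{-\|x\|}$, taken to be zero at $0$, and choose $z$ where this density is positive. Both $0$ and $z$ have positive depth, so $D_F$ is bounded away from zero on the segment between them. But **5.2** applies to $\pi_{sz}F$ for $s>0$, as in the proof of **3.4**. It gives

$$D_F(sz)\le2F\{x:u\cdot x\ge s\,u\cdot z\}\to0\quad\text{as }s\downarrow0,$$

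a contradiction. Thus equality holds in **5.3**, and **2.3** gives $\theta=\theta^{(T)}$ and **4.2**. ∎

It remains to prove **5.2**. We shall show that the derivative of $G$ counts the mass in a hemisphere, that mass outside this hemisphere can be deleted without changing $G$, and that this forces $G$ to be convex.

**Step 1. Preliminaries.** If $\sigma,\sigma'\in\mathcal P$ and $\sigma\ge m>0$, then $\sigma'\le(1+\|\sigma'-\sigma\|_\infty/m)\sigma$. Hence **2.4** makes $G$ locally Lipschitz on $\mathcal P$.

We use the following theorem of Phelps (13). A locally Lipschitz real function on an open subset of a separable Banach space is Gâteaux differentiable, with a continuous linear derivative, outside a Borel set that is null for every nondegenerate Gaussian measure. Call the points of differentiability of $G$ *regular*. They form a dense cone in $\mathcal P$, and $G'(\sigma)\sigma=G(\sigma)$ at each of them.

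By Fubini's theorem, every segment in $\mathcal P$ has arbitrarily small translates on which almost every point is regular. Consequently, a bound on the derivative along a segment, valid at the regular points near it, bounds the increment of $G$ over the segment.

Let $\lambda\ge0$ be a smooth, compactly supported density on $\mathbb R^d$. Then $y\mapsto\pi_y\lambda$ is a differentiable map into $C(\mathbb S)$, and

$$y\mapsto G(\sigma+\pi_y\lambda)\ \text{ is quasi-convex for every }\sigma\in\mathcal P. \qquad [5.4]$$

To see this, place $\sigma$ on the sphere of radius $R$ about $0$, add $\lambda$, and apply **5.1** to this atomless measure. As $R\to\infty$, the direction density of the first part, seen from a fixed $y$, converges uniformly to $\sigma$. Pointwise limits preserve quasi-convexity.

**Step 2. The derivative takes at most two values.** We claim that at each regular $\sigma$ there are $u\in\mathbb S$ and $a,b\ge0$ such that

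$$G'(\sigma)\eta=a\,\eta(\mathbb S)+b\,\eta(H_u),\qquad\eta\in C(\mathbb S). \qquad [5.5]$$

By monotonicity, $G'(\sigma)$ is integration against a nonnegative measure on $\mathbb S$. Passing to polar coordinates, we obtain a nonnegative measure $\Psi$ on $\mathbb R^d$, with $\Psi(sA)=s^d\Psi(A)$, such that

$$h_\lambda(y):=G'(\sigma)\pi_y\lambda=\int\lambda(y+x)\,\Psi(dx).$$

The functions $h_\lambda$ are smooth and nonnegative. They are quasi-convex, by **5.4** applied to $t\lambda$ with $t\downarrow0$. Their family is closed under positive combinations, translations, and dilations. We now use the principle, familiar from Debreu and Koopmans (14), that quasi-convexity of sums forces convexity.

Suppose that two members $h_1,h_2$ have nonzero gradients at $0$ that are not positive multiples of each other. Then there are a ball $B$ and $\epsilon>0$ with $\partial_vh_1(0)\ge\epsilon$ and $\partial_vh_2(0)<0$ for all $v\in B$. Fix $v\in B$, and let $h$ be any member with $\partial_vh(0)\ne0$. A positive multiple $k$ of $h_1$ or $h_2$ has $\partial_vk(0)=-\partial_vh(0)$. The quasi-convex function $h(y)+k(sy)/s$ is then stationary at $0$ along $v$, so

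$$\partial_v^2h(0)+s\,\partial_v^2k(0)\ge0.$$

Letting $s\downarrow0$ and translating, we see that $\partial_v^2h\ge0$ wherever $\partial_vh\ne0$, and hence everywhere.

In particular, $h_1(sv)\ge\epsilon s$ for $v\in B$ and $s>0$. However, the homogeneity of $\Psi$ makes $\int_Bh_1(sv)\,dv=s^{-d}\int_{sB}h_1$ bounded as $s\to\infty$. This is a contradiction.

All the gradients are therefore nonnegative multiples of one unit vector $u$. It follows that $\Psi$ has a density that is a nonincreasing function of $u\cdot x$. By homogeneity, this function is constant on each side of zero. This proves **5.5**.

We record a consequence. Put $\|\eta\|_*=\sup_u|\eta(H_u)|$. For each $m>0$ there is a constant $L$ such that

$$G(\nu)\le G(\nu')+L\|\nu-\nu'\|_* \qquad [5.6]$$

for every measure $\nu$ and every $\nu'\in\mathcal P$ that both have mass at most $1/m$ and both dominate $m$ times the uniform distribution. Indeed, $a|\sigma|+b\sigma(H_u)=G(\sigma)\le2|\sigma|$ bounds $a$ and $b$ in terms of $m$ near the segment from $\nu$ to $\nu'$. This gives **5.6** when $\nu\in\mathcal P$. In general, average both measures over small random rotations, which does not increase $\|\nu-\nu'\|_*$, and use lower semicontinuity.

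**Step 3. The smaller value is zero.** We claim that $a=0$ in **5.5** whenever $G(\sigma)>|\sigma|$. Here we use **5.1** at the atoms of a distribution.

Choose a simplex with $0$ in its interior and with vertices satisfying $u\cdot z_0>0$ and $u\cdot z_j<0$ for $1\le j\le d$. Put $Z=\sum_j\delta_{z_j}$. Let $Q$ be a random rotation with a continuous density, supported so close to the identity that these inequalities also hold for the $Qz_j$. The measures

$$\xi=E\,\pi_0(QZ),\qquad\Xi=\sum_jE\,\pi_{Qz_j}(QZ)$$

have continuous densities, and $G'(\sigma)\xi=a+d(a+b)$.

Choose rotations $Q_1,Q_2,\dots$ whose empirical distributions converge weakly to the law of $Q$. Put $\xi_n=n^{-1}\sum_{i\le n}\pi_0(Q_iZ)$. For small $t>0$, lower semicontinuity gives $n\ge1/t$ such that $\nu=\sigma+t\xi_n$ satisfies $G(\nu)\ge G(\sigma+t\xi)-t^2$. Also $G(\nu)\ge G(\sigma)>|\nu|$.

The atoms of $\nu$ form $n$ groups of $d+1$. We modify $\nu$ in $n$ rounds. In round $i$, write the current $\nu$ as $\pi_0\mu$, placing the atoms of group $i$ at the distances $\|z_j\|$ and all other mass on a sphere of very large radius. The origin lies in the convex hull of group $i$. Since $G(\nu)>|\nu|$, **5.1** gives an atom $z$ of that group with $G(\pi_z\mu)\ge G(\nu)$. Replace $\nu$ by $\pi_z\mu$.

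This round removes one atom, so the inequality $G(\nu)>|\nu|$ persists. It redirects the other $d$ atoms of the group. By the choice of radius, it disturbs the remaining atoms, and the density in the uniform norm, as little as we please. In particular, each later group still surrounds the origin.

After $n$ rounds we have a measure $\sigma_t+t\xi'_t$ with $\|\sigma_t-\sigma\|_\infty\le t^2$ and $|\xi_t'|=d$. For some indices $j(i)$, the atoms of $\xi_t'$ are within distance $t$ of the corresponding atoms of $n^{-1}\sum_i\pi_{Q_iz_{j(i)}}(Q_iZ)$. Along a sequence $t\downarrow0$, therefore, $\xi'_t$ converges weakly to a measure $\xi'\le\Xi$ of mass $d$. Since $\xi'$ has a density, the convergence also holds in $\|\cdot\|_*$ (15).

For any continuous density $\xi''\ge0$ of mass $d$, **5.6** gives

$$G(\sigma+t\xi)-t^2\le G(\sigma_t+t\xi'_t)\le G(\sigma+t\xi'')+L\big(t^2+t\|\xi_t'-\xi''\|_*\big).$$

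Subtract $G(\sigma)$, divide by $t$, and let $t\downarrow0$ along the sequence. We obtain

$$a+d(a+b)\le d(a+b)+L\|\xi'-\xi''\|_*.$$

The last term can be made arbitrarily small, so $a=0$. Thus, at a regular $\sigma$ with $G(\sigma)>|\sigma|$,

$$G'(\sigma)\eta=b\,\eta(H_u),\qquad G(\sigma)=b\,\sigma(H_u),\qquad b>0. \qquad [5.7]$$

At a regular $\sigma$ with $G(\sigma)=|\sigma|$, the nonnegative function $G(\cdot)-|\cdot|$ has a minimum, so $G'(\sigma)\eta=\eta(\mathbb S)$.

**Step 4. Mass outside the hemisphere can be deleted.** Let $\sigma$ and $u$ be as in **5.7**. Let $\chi$ be continuous, with $0\le\chi<1$ and with compact support in $\{v:u\cdot v>0\}$. We claim that

$$G((1-\chi)\sigma)=G(\sigma). \qquad [5.8]$$

Put $\sigma_s=(1-s\chi)\sigma$ for $0\le s\le1$. Choose finitely many vectors $e_j$ with $u\cdot e_j<0$ such that the support of $\chi$ lies in the convex cone generated by the $-e_j$. Fix $\lambda$ as in **5.4**, positive near $0$, and put $\eta_y=\pi_y\lambda-\pi_0\lambda$. For every $u'\in\mathbb S$, the number $\eta_y(H_{u'})$ has the sign of $u'\cdot y$, and its gradient at $y=0$ is a positive multiple of $u'$. By **5.7**, we can choose $t>0$ so small that

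$$\sigma_1-t\pi_0\lambda\in\mathcal P\qquad\text{and}\qquad G(\sigma+t\eta_{e_j})<G(\sigma)\ \text{ for all }j.$$

Suppose that $G(\sigma_s)=G(\sigma)$ for some $s$. By monotonicity, the strict inequalities

$$G(\sigma'+t\eta_{e_j})<G(\sigma'),\qquad G(\sigma')>|\sigma'|,\qquad\sigma'-t\pi_0\lambda>0$$

hold at $\sigma'=\sigma_s$. They therefore hold throughout a neighborhood of $\sigma_s$.

Take a regular $\sigma'$ in this neighborhood, with direction $u'$ in **5.7**. By **5.4**, the function $y\mapsto G(\sigma'+t\eta_y)$ is quasi-convex. It is smaller at $e_j$ than at $0$, so its derivative at $0$ along $e_j$ is nonpositive. This means that $u'\cdot e_j\le0$ for all $j$. Hence the support of $\chi$ misses $H_{u'}$, and $G'(\sigma')(\chi\sigma)=0$.

By Step 1, $G(\sigma_{s'})$ is constant for $s'$ near $s$. The set $\{s:G(\sigma_s)=G(\sigma)\}$ is thus open and closed in $[0,1]$, and it contains $0$. This proves **5.8**.

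Letting $\chi$ increase to $1$ on the open hemisphere, we get $b\sigma(H_u)\le2\sigma(H_u)$ from **2.4**, **5.7**, and **5.8**. Thus $b\le2$.

**Step 5. $G$ is subadditive.** Put

$$\Delta=\sup_{\alpha,\beta\in\mathcal P}\frac{G(\alpha+\beta)-G(\alpha)-G(\beta)}{|\alpha|+|\beta|}\le1,$$

and suppose that $\Delta>0$. For probability densities $\alpha,\beta\in\mathcal P$, write

$$\nu_t=(1-t)\alpha+t\beta,\qquad g(t)=G(\nu_t),\qquad e(t)=g(t)-(1-t)g(0)-tg(1).$$

Then $e(t)\le\Delta$. Given $0<\epsilon<\Delta/2$, choose $\alpha,\beta,t_0$ with $e(t_0)>\Delta-\epsilon$. After a small translation and normalization, we may assume that $\nu_t$ is regular for almost every $t$. By symmetry, we may also assume that $g(1)\le g(0)$.

Since $b\le2$, we have $|g'|\le2$ and $|e'|\le4$ almost everywhere, while $e(0)=e(1)=0$. With $\delta=\Delta/8$, it follows that $\delta<t_0<1-\delta$ and $e(1-\delta)\le\Delta/2$.

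Consider $t\in[\delta,1-\delta]$ with $\nu_t$ regular. If $g(t)=1$, then $g'(t)=0$. Otherwise, let $u$ and $b$ be given by **5.7** for $\nu_t$. By **5.8** and monotonicity,

$$\begin{aligned}e(t)&\le G((1-\chi)\nu_t)-G((1-t)(1-\chi)\alpha)-G(t(1-\chi)\beta)\\&\le\Delta\,|(1-\chi)\nu_t|.\end{aligned}$$

Letting $\chi$ increase as before gives $\Delta\,\nu_t(\mathbb S\setminus H_u)\le\Delta-e(t)$. Because $\alpha$ and $\beta$ have equal mass,

$$|g'(t)|=b\,\big|(\alpha-\beta)(\mathbb S\setminus H_u)\big|\le\frac2\delta\,\nu_t(\mathbb S\setminus H_u)\le\frac{2}{\delta\Delta}\{\Delta-e(t)\}.$$

In either case, since $g(1)\le g(0)$,

$$\frac{d}{dt}\{\Delta-e(t)\}=-g'(t)+g(1)-g(0)\le\frac{2}{\delta\Delta}\{\Delta-e(t)\}.$$

Gronwall's inequality on $[t_0,1-\delta]$ now yields

$$\Delta/2\le\Delta-e(1-\delta)\le\epsilon\exp\{2/(\delta\Delta)\}.$$

This is false for small $\epsilon$. Hence $\Delta\le0$, and $G$ is subadditive on $\mathcal P$.

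Finally, subadditivity and homogeneity give $G'(\sigma)\nu\le G(\nu)$ for regular $\sigma$ and all $\nu\in\mathcal P$. In **5.7** this says that $b\le c(u)$. So the left side of **5.2** is at most the right side at every regular point. The reverse inequality holds by **2.4** and the definition of $c$. Both sides are continuous on $\mathcal P$ and the regular points are dense, so **5.2** is proved. ∎

## 6. Remark

Condition M5 is what separates a median from a central region, and it cannot be omitted from Section 4. The quota rule with $\tau\equiv1/(d+1)$ is never empty, by the centerpoint theorem. It is affine equivariant, satisfies M1–M4, and has convex depth.

We have assumed convexity for all distributions. It is enough to assume it for finite data clouds if the sample depth converges in probability to $D_F(y)$ for every $F$ and $y$, because the inequality defining quasi-concavity passes to the limit.

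The results concern depths generated by **2.1**, and they rely on M3. They do not cover medians that use the distances of the data as well as their directions, such as that of Oja (16). We do not know whether M3 can be dropped from the characterization of marginal medians, or whether convexity can be weakened there to monotonicity along rays from the median.
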